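\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\nx}{\mathrm{n}}
\newcommand{\Wov}{W_{\mathrm{ov}}}
\newcommand{\Wkq}{W_{\mathrm{kq}}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Proof of Max-margin Convergence of Transformers\\ for Next-token Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
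Huang, Liang and Yang studied a one-layer transformer trained for next-token prediction (NTP) by two-stage normalized gradient descent. Their main theorem says that the key-query matrix grows linearly in norm and aligns with a max-margin solution at rate $O(\log^2t/t)$. We give a short, self-contained proof. We first show that the negative attention gradient is a positive multiple of an average of the max-margin constraints, and that the margin of this average is within an additive constant of the smallest margin. Training is therefore an inexact perceptron, and one recursion for a squared distance completes the argument. The proof gives the better rate $O(1/t)$, for every step size and every length of the first stage. Our constant involves the logarithm of the smallest sentence frequency. It implies the original explicit bound unless samples are repeated exponentially often, and we show by example that the original bound can fail in that case.
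\end{abstract}

\section{Introduction}

Gradient methods tend to drive a softmax attention layer toward the matrix that separates relevant from irrelevant tokens with the largest margin \citep{tarzanagh,li,vasudeva}. For next-token prediction (NTP) with the cross-entropy loss, \citet{huang} made this tendency quantitative. Consider $N$ distinct sentences of length at most $\Lm$ and a step size $\eta=O(1)$. Their Theorem~1 states that, for $t\ge2$, the key-query iterate $\Wkq^{(t)}$ and the max-margin matrix $\Wkq^*$ satisfy
\begin{equation}\label{eq:original}
\frac{t\eta}{2\|\Wkq^*\|}\le\|\Wkq^{(t)}\|\le t\eta,
\qquad
\cos\big(\Wkq^{(t)},\Wkq^*\big)\ge1-\frac{54N\Lm^4\|\Wkq^*\|^4\log^2t}{t\eta}.
\end{equation}

The loss composes two softmax maps and is not convex, and the original proof takes seven lemmas. The longest compares the projections of the gradient on $\Wkq^{(t)}$ and on $\Wkq^*$ up to a time-dependent factor. It splits the gradient into three terms, truncates each at its own threshold, treats two types of sentences separately, and calls on a closed formula for $\Wkq^*$. This leads to the following question:
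\begin{center}
\emph{Is there an elementary reason why attention converges to the max-margin direction in NTP?}
\end{center}
We show that there is: the training algorithm is a perceptron that locates its worst constraint up to a bounded error. Our contributions are the following.
\begin{itemize}[leftmargin=*]\itemsep=0pt
\item We prove directional convergence from one gradient identity, two short lemmas and one recursion. The argument needs no truncation, burn-in time, smoothness estimate or formula for the entries of $\Wkq^*$. It uses no result of earlier work.
\item The proof removes the factor $\log^2t$ and the restriction on $\eta$. It also replaces $N\Lm^4\|\Wkq^*\|^4$ by $\|\Wkq^*\|^2$ times a logarithm (Theorem~\ref{thm:main}). Both \eqref{eq:original} and the linear convergence of the loss follow (Corollary~\ref{cor:original} and Theorem~\ref{thm:loss}).
\item We identify one necessary correction. If samples may be repeated without limit, no bound that ignores their frequencies can tend to zero, so the explicit constant in \eqref{eq:original} needs a mild condition. The logarithmic dependence on frequency in our bound has the right order (Proposition~\ref{prop:lower}).
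\end{itemize}

\section{Related Work}

For binary classification, \citet{tarzanagh} related attention training to a hard-margin problem over token differences. \citet{vasudeva} obtained finite-time rates for normalized gradient descent, by a multiplicative comparison of gradient projections over three classes of samples. For NTP, \citet{li} proved asymptotic convergence under a logarithmic loss.

The closest work is \citet{huang}, whose model, assumptions and algorithm we adopt. Two of their ideas remain in our proof: optimal tokens never lose their initial advantage (their Lemma~5), and a well-fitted sentence should be compared with a badly fitted one (their Lemma~7). More recently, \citet{wu} analyzed Muon and Schatten-norm steepest descent in the same architecture, with separability in place of the absence of confused tokens. They observed that the first stage moves along a single ray, and Proposition~\ref{prop:ov} is the same observation for normalized gradient descent. For the second stage they bound the normalized margin gap by $O(\log t/\sqrt t)$, using small decaying steps and constants that depend on the first stage. That statement does not cover the constant-step bound \eqref{eq:original}.

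Our technique comes from linear classification. Identifying the max-margin direction with the shortest point of a convex hull is classical. \citet[Theorem~4]{ramdas} used it to show that the normalized perceptron, which always updates on the worst example, converges to that direction. Our Step~3 adapts their argument to inexact updates of unequal weight, and its recursion is of the kind used by \citet{blackwell} for approachability. Viewing the normalized gradient as a distribution over examples is central to \citet{ji}. For the exponential loss that distribution is a softmax of the negative margins, whose mean margin is well known to be within a logarithm of the minimum. Our Step~2 proves such an estimate for attention, uniformly in the scale of the output layer.

\section{Problem Setup}

{\bf Notations.} Matrices carry the Frobenius inner product and norm, and $\cos(A,A')=\ip{A}{A'}/(\|A\|\|A'\|)$. The softmax map is $\phi$, the all-ones vector is $\mathbf 1$, and logarithms are natural.

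{\bf Data.} The vocabulary is a finite set $\Vc\subset\Rb^d$, and $\{e_x\}_{x\in\Vc}$ is the standard basis of $\Rb^{|\Vc|}$. The dataset $\Dc_0$ has $N$ distinct sentences $X^{(n)}$, each a matrix with at most $\Lm$ tokens as columns. Sentence $n$ has last token (query) $q_n$, next token $y_n$ and frequency $\pi_n$. Thus $\sum_n\pi_n=1$ and $\pmin:=\min_n\pi_n\ge1/|\Dc_0|$. Token $x$ occurs $k_{n,x}$ times in $X^{(n)}$.

{\bf Model and loss.} The parameters are $\theta=(\Wov,\Wkq)\in\Rb^{|\Vc|\times d}\times\Rb^{d\times d}$. A sentence $X$ with query $q$ is mapped to the distribution $\mathrm T_\theta(X)=\phi(\Wov X\phi(X^\top\Wkq q))$, and the loss is
\[
\Lc(\theta)=-\sum_n\pi_n\log e_{y_n}^\top\mathrm T_\theta(X^{(n)}).
\]

\section{Training Dataset and Algorithm}

This section restates the setting of \citet{huang} and introduces the convex set on which our proof rests.

\subsection{Assumptions on the Dataset}

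\begin{assumption}[Realizability]\label{as:real}
(i) There is a bijection $\nx:\Vc\to\Vc$, the collocation, such that each $X^{(n)}$ contains its optimal token $o_n:=\nx^{-1}(y_n)$. (ii) Write $o_n>_{q_n}x$ whenever $x\ne o_n$ occurs in $X^{(n)}$. No token is confused: there is no chain $x'>_qx>_qx''$.
\end{assumption}

\begin{assumption}\label{as:orth}
The tokens in $\Vc$ are orthonormal.
\end{assumption}

\begin{assumption}\label{as:count}
For all $n$ and $x$, we have $k_{n,x}\le k_{n,o_n}$.
\end{assumption}

Define
\[
A_{n,x}=(o_n-x)q_n^\top,\qquad
\Pc=\{(n,x):x\ne o_n,\ k_{n,x}\ge1\},\qquad
\Cc=\mathrm{conv}\{A_{n,x}:(n,x)\in\Pc\}.
\]
We take $\Pc\neq\emptyset$, since otherwise the loss does not depend on $\Wkq$. In particular, $|\Vc|\ge2$ and $\Lm\ge2$. For pairs in $\Pc$,
\begin{equation}\label{eq:gram}
\|A_{n,x}\|^2=2,\qquad
\ip{A_{n,x}}{A_{j,y}}=(q_n^\top q_j)\,(o_n-x)^\top(o_j-y)\ge0.
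\end{equation}
Indeed, a negative term requires $q_n=q_j$ together with $o_n=y$ or $o_j=x$, which would give a confused token. It follows that $0<\|G\|\le\sqrt2$ for all $G\in\Cc$.

\subsection{Two-Stage Training}

Fix $\eta_0,\eta>0$ and $T\ge1$. Both matrices start at zero. Stage~1 takes $T$ normalized gradient steps of length $\eta_0$ on the collocation loss $\Lc_0(\Wov)=-\sum_{x\in\Vc}\log e_{\nx(x)}^\top\phi(\Wov x)$. Stage~2 freezes the result $\Wov^{(T)}$ and iterates
\begin{equation}\label{eq:ngd}
\Wkq^{(t+1)}=\Wkq^{(t)}-\eta\,\frac{\nabla_{\Wkq}\Lc(\theta^{(t)})}{\|\nabla_{\Wkq}\Lc(\theta^{(t)})\|},
\qquad\theta^{(t)}=(\Wov^{(T)},\Wkq^{(t)}).
\end{equation}

\section{Training Dynamics}

Assumptions~\ref{as:real}--\ref{as:count} are in force from here on. Complete proofs are in the appendix.

\subsection{Dynamics of $\Wov$}

\begin{proposition}\label{prop:ov}
Let $U=\sum_{x\in\Vc}(e_{\nx(x)}-\mathbf 1/|\Vc|)x^\top$. Then $\Wov^{(T)}=\Delta U$, where $\Delta=T\eta_0/\sqrt{|\Vc|-1}$.
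\end{proposition}

Stage~1 therefore needs no convergence analysis. It affects stage~2 only through the number $\Delta>0$.

\subsection{Dynamics of $\Wkq$}

For $(n,x)\in\Pc$, we call $\ip{A_{n,x}}{W}=(o_n-x)^\top Wq_n$ a \emph{margin} of $W$. The max-margin matrix is
\begin{equation}\label{eq:svm}
\Wkq^*=\arg\min\|W\|\quad\text{s.t.}\quad\ip{A_{n,x}}{W}\ge1\quad\text{for all }(n,x)\in\Pc.
\end{equation}
Our bounds involve the two constants
\[
K=\log(4\Lm^3/\pmin),\qquad\Gamma=\sqrt2K+\eta.
\]

\begin{theorem}\label{thm:main}
For all $\eta_0,\eta>0$ and $T\ge1$, the iteration \eqref{eq:ngd} is well defined, and for every $t\ge1$,
\[
\frac{t\eta}{\sqrt2\,\|\Wkq^*\|}\le\|\Wkq^{(t)}\|\le t\eta,
\qquad
\cos\big(\Wkq^{(t)},\Wkq^*\big)\ge1-\frac{\Gamma\|\Wkq^*\|^2}{t\eta}.
\]
\end{theorem}

Theorem~\ref{thm:main} gives the rate $O(1/t)$ on every admissible dataset, with a constant that does not depend on stage~1. It contains the norm bounds in \eqref{eq:original}, and a comparison of constants gives the rest.

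\begin{corollary}\label{cor:original}
Let $\eta\le100\|\Wkq^*\|^2$. Then \eqref{eq:original} holds for every $t\ge2$ with $\log(1/\pmin)\le10N\Lm^4\log^2t$. In particular, it holds for all $t\ge2$ if $|\Dc_0|\le\exp(4N\Lm^4)$.
\end{corollary}

Since $\|\Wkq^*\|^2\ge1/2$, this covers every $\eta\le50$, as well as the range $\eta\le\|\Wkq^*\|/e$ used in the original proof. If $\Dc_0$ has no repeated samples, then $|\Dc_0|=N$ and the frequency condition is automatic. Section~\ref{sec:freq} shows that some such condition is needed when repetitions are unlimited. We next turn to the loss.

\begin{theorem}[Loss convergence]\label{thm:loss}
Let $C_1=\eta/(3\|\Wkq^*\|^2)$ and $\rho_t=\Lm/(\Lm+e^{C_1t})$. If $t\ge16\Gamma\|\Wkq^*\|^4/\eta$, then in every training sentence the optimal token has total attention weight at least $1-\rho_t$, and
\[
\Lc(\theta^{(t)})\le|\Vc|\exp\big(-\Delta\max\{0,1-2\rho_t\}\big),
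\qquad
0\le\Lc(\theta^{(t)})-\log\big(1+(|\Vc|-1)e^{-\Delta}\big)\le2\Delta\rho_t.
\]
\end{theorem}

This is the linear convergence in Theorem~2 of \citet{huang}, with larger exponents and no lower bound on $T$. Under the conditions of Corollary~\ref{cor:original}, their requirement $t\ge c_0N\Lm^4\|\Wkq^*\|^6\log^2t/\eta$ implies ours when $c_0=864$.

\subsection{Proof Outline of Theorem~\ref{thm:main}}

{\bf Step 1 (Lemma~\ref{lem:cone}).} We differentiate the loss with respect to the margins. This shows that each update is a positive multiple of a point $G_t\in\Cc$, and \eqref{eq:gram} keeps the margins nonnegative.

{\bf Step 2 (Lemma~\ref{lem:greedy}).} The weight of a constraint in $G_t$ decays exponentially in the amount by which its margin exceeds the smallest one. By Jensen's inequality, $G_t$ minimizes $\langle\,\cdot\,,\Wkq^{(t)}\rangle$ over $\Cc$ up to the additive error $K$.

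{\bf Step 3.} The shortest point $Z$ of $\Cc$ has the direction of $\Wkq^*$. By Step~2, the squared distance from $\Wkq^{(t)}$ to a suitable multiple of $Z$ is $O(t)$. By Step~1, $\|\Wkq^{(t)}\|^2$ has order $t^2$. The ratio of the two gives the rate.

\section{Dependence on Sentence Frequencies}\label{sec:freq}

A very rare sentence has almost no effect on the early updates, yet it constrains $\Wkq^*$ as much as any other. The next result exploits this by repeating a sample, as \citet{ji} do in their lower bound for linear classifiers.

\begin{proposition}\label{prop:lower}
Fix $\eta_0,\eta>0$ and $T\ge1$. For every $t\ge1$ there is a dataset, closed under prefixes and satisfying Assumptions~\ref{as:real}--\ref{as:count}, with $|\Vc|=2$, $N=4$, $\Lm\le3$ and $\|\Wkq^*\|=1$, such that
\[
\log(1/\pmin)\le\sqrt2\,t\eta+\Delta+3
\qquad\text{and}\qquad
\cos\big(\Wkq^{(t)},\Wkq^*\big)<0.95.
\]
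\end{proposition}

For large $t$, these datasets violate the cosine bound in \eqref{eq:original}. They also show that $\Gamma$ cannot be replaced by a quantity that is $o(\log(1/\pmin))$ as $\pmin\to0$. In \citet{huang}, the frequencies disappear in the last display of the proof of Lemma~7, which treats the ``type~1'' sentences as having total frequency at least $1/N$.

\section{Conclusion}

We showed that normalized gradient descent on the attention layer is an inexact perceptron on the constraints of the max-margin problem. This gives a short proof of directional convergence at rate $O(1/t)$ for any step size, and linear convergence of the loss follows. The two softmax maps affect the directional rate only through the additive error $K$.

\begin{thebibliography}{9}

\bibitem[Blackwell(1956)]{blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.

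\bibitem[Huang et~al.(2024)]{huang}
R.~Huang, Y.~Liang and J.~Yang. Non-asymptotic convergence of training transformers for next-token prediction. \emph{NeurIPS}, 2024. arXiv:2409.17335.

\bibitem[Ji and Telgarsky(2021)]{ji}
Z.~Ji and M.~Telgarsky. Characterizing the implicit bias via a primal-dual analysis. \emph{ALT}, 2021. arXiv:1906.04540.

\bibitem[Li et~al.(2024)]{li}
Y.~Li, Y.~Huang, M.~E. Ildiz, A.~S. Rawat and S.~Oymak. Mechanics of next token prediction with self-attention. \emph{AISTATS}, 2024. arXiv:2403.08081.

\bibitem[Ramdas and Pe\~na(2016)]{ramdas}
A.~Ramdas and J.~Pe\~na. Towards a deeper geometric, analytic and algorithmic understanding of margins. \emph{Optimization Methods and Software}, 31(2), 2016. arXiv:1406.5311.

\bibitem[Tarzanagh et~al.(2023)]{tarzanagh}
D.~A. Tarzanagh, Y.~Li, C.~Thrampoulidis and S.~Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.

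\bibitem[Vasudeva et~al.(2024)]{vasudeva}
B.~Vasudeva, P.~Deora and C.~Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.

\bibitem[Wu et~al.(2026)]{wu}
S.~Wu, Y.~Yang, G.~Huang and S.~Li. Theoretical analysis of Muon on transformers for next-token prediction. arXiv:2611.04465, 2026.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:ov}}

By orthonormality, $Ux=e_{\nx(x)}-\mathbf 1/|\Vc|$ and $\|U\|^2=|\Vc|-1$. For every $r\ge0$,
\[
\nabla\Lc_0(rU)=\sum_{x\in\Vc}\big(\phi(re_{\nx(x)})-e_{\nx(x)}\big)x^\top=-\frac{|\Vc|}{e^r+|\Vc|-1}\,U.
\]
Starting from zero, each normalized step therefore adds $\eta_0U/\|U\|$. \qed

\section{The Attention Gradient}

From now on we write $L=\Lm$, $W=\Wkq$, $W_t=\Wkq^{(t)}$ and $B=\|\Wkq^*\|$. Let $m_{n,x}=\ip{A_{n,x}}{W}$, so that $m_{n,o_n}=0$. When a single sentence is under discussion, we drop the index $n$.

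For $x\in\Vc$, let $p_x$ be the total attention weight on the occurrences of $x$, and let $s_x$ be the predicted probability of $\nx(x)$. By Proposition~\ref{prop:ov} and the shift invariance of softmax,
\begin{equation}\label{eq:ps}
p_x=\frac{k_xe^{-m_x}}{\sum_{y\in\Vc}k_ye^{-m_y}},\qquad
s_x=\frac{e^{\Delta p_x}}{\sum_{y\in\Vc}e^{\Delta p_y}},\qquad
\frac1{s_o}=1+\sum_{y\in\Vc\setminus\{o\}}e^{-\Delta(p_o-p_y)}.
\end{equation}
The loss of the sentence is $-\log s_o$. For $x\ne o$ we have $\partial p_y/\partial m_x=p_xp_y$ if $y\ne x$, and $\partial p_x/\partial m_x=p_x^2-p_x$. Hence
\[
\frac{\partial\log s_o}{\partial m_x}=\Delta\sum_{y\ne o}s_y\frac{\partial(p_o-p_y)}{\partial m_x}=\Delta c_x,
\qquad\text{where}\quad
c_x:=p_x\Big(s_x+\sum_{y\ne o}s_y(p_o-p_y)\Big).
\]
By the chain rule,
\begin{equation}\label{eq:grad}
-\nabla_W\Lc=\Delta\sum_{(n,x)\in\Pc}\pi_nc_{n,x}A_{n,x}.
\end{equation}

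\section{Proof of Theorem~\ref{thm:main}}

\subsection{Step 1}

We first show that every update points into $\Cc$.

\begin{lemma}\label{lem:cone}
At every iterate $W_t$, we have $m_{n,x}\ge0$ and $c_{n,x}>0$ for all $(n,x)\in\Pc$. Moreover, $W_{t+1}=W_t+\eta G_t/\|G_t\|$, where
\[
G_t=\sum_{\Pc}\lambda_{n,x}A_{n,x}\in\Cc,\qquad
\lambda_{n,x}=\frac{\pi_nc_{n,x}}S,\qquad
S=\sum_{\Pc}\pi_nc_{n,x}.
\]
\end{lemma}

\begin{proof}
Suppose that the margins of $W_t$ are nonnegative, as they are for $W_0=0$. The denominator of $p_x$ in \eqref{eq:ps} is then at most $L$. Together with $k_x\le k_o$, this gives
\begin{equation}\label{eq:p}
e^{-m_x}/L\le p_x\le e^{-m_x}p_o\qquad\text{for every token $x$ of the sentence, including $o$.}
\end{equation}
Thus $p_y\le p_o$ for all $y\in\Vc$, so $c_{n,x}>0$ on $\Pc$. By \eqref{eq:grad}, the negative gradient is $\Delta SG_t\ne0$, which gives the stated update. By \eqref{eq:gram}, this update decreases no margin, and the induction continues.
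\end{proof}

\subsection{Step 2}

We next show that $G_t$ is nearly a worst constraint for $W_t$.

\begin{lemma}\label{lem:greedy}
For all $t\ge0$ and $G\in\Cc$, we have $\ip{G_t-G}{W_t}\le K$.
\end{lemma}

\begin{proof}
For each sentence, let $\epsilon=1-p_o$ be the attention error and $\delta=1-s_o>0$ the prediction error. The definition of $c_x$ and \eqref{eq:p} give
\begin{equation}\label{eq:c}
c_x\le2\delta e^{-m_x},\qquad
\sum_{x\ne o}c_x=\sum_{y\ne o}s_y\big(p_y+\epsilon(p_o-p_y)\big)\ge\delta\epsilon p_o\ge\frac{\epsilon\delta}L.
\end{equation}
Let $\mu=\min_{\Pc}m_{n,x}$, and let $j$ be a sentence attaining this minimum. Then $\ip{G}{W_t}\ge\mu$, and $\epsilon_j\ge e^{-\mu}/L$ by \eqref{eq:p}. We claim that, for every $n$,
\begin{equation}\label{eq:compare}
\max\{\epsilon_n\delta_n,\ \epsilon_j\delta_j\}\ge\epsilon_j\delta_n/2.
\end{equation}
This is clear if $\epsilon_n\ge\epsilon_j/2$. Otherwise, the $|\Vc|-1$ gaps $p_o-p_y$ of sentence $n$ are all at least $1-2\epsilon_n>1-\epsilon_j$, while those of sentence $j$ are all at most $1-\epsilon_j$. The last formula in \eqref{eq:ps} then gives $\delta_j\ge\delta_n$, proving the claim.

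By \eqref{eq:c} and \eqref{eq:compare}, $S\ge\pmin e^{-\mu}\delta_n/(2L^2)$ for every $n$. The factor $\delta_n$ therefore cancels in $\lambda_{n,x}$:
\[
\lambda_{n,x}\le\frac{2\pi_n\delta_ne^{-m_{n,x}}}{S}\le\frac{4L^2}{\pmin}\,\pi_n\,e^{\mu-m_{n,x}}.
\]
Each sentence contributes at most $L$ pairs to $\Pc$, so Jensen's inequality yields
\[
\exp\big(\ip{G_t}{W_t}-\mu\big)\le\sum_{\Pc}\lambda_{n,x}e^{m_{n,x}-\mu}\le\frac{4L^3}{\pmin}=e^K.\qedhere
\]
\end{proof}

\subsection{Step 3}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z\ne0$ be the point of least norm in $\Cc$. By convexity,
\begin{equation}\label{eq:proj}
\ip{G-Z}{Z}\ge0,\quad\text{and hence}\quad\|G-Z\|\le\|G\|,\qquad\text{for all }G\in\Cc.
\end{equation}
So $Z/\|Z\|^2$ is feasible in \eqref{eq:svm}. Any feasible $W$ has $\ip{Z}{W}\ge1$, because $Z\in\Cc$. By Cauchy--Schwarz, $\Wkq^*=Z/\|Z\|^2$ and $\|Z\|=1/B$.

Put $\alpha_t=\eta/\|G_t\|\ge\eta/\sqrt2$ and $\tau_t=\sum_{r<t}\alpha_r\ge t\eta/\sqrt2$. By Lemma~\ref{lem:cone}, $W_t/\tau_t\in\Cc$ for $t\ge1$, so $\|W_t\|\ge\tau_t/B$. Each step has length $\eta$, so $\|W_t\|\le t\eta$. This proves the norm bounds.

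Let $E_t=W_t-\tau_tZ$, so that $E_0=0$ and $E_{t+1}=E_t+\alpha_t(G_t-Z)$. Then
\begin{align*}
\|E_{t+1}\|^2-\|E_t\|^2
&=2\alpha_t\ip{G_t-Z}{W_t}-2\alpha_t\tau_t\ip{G_t-Z}{Z}+\alpha_t^2\|G_t-Z\|^2\\
&\overset{(a)}\le2K\alpha_t+\eta^2\overset{(b)}\le\sqrt2\,\Gamma\alpha_t,
\end{align*}
where $(a)$ uses Lemma~\ref{lem:greedy} and \eqref{eq:proj}, and $(b)$ uses $\eta\le\sqrt2\alpha_t$. Summing gives
\begin{equation}\label{eq:E}
\|E_t\|^2\le\sqrt2\,\Gamma\tau_t.
\end{equation}
Finally, apply $\|u-v\|^2\ge2\|u\|\|v\|(1-\cos(u,v))$ to $u=W_t$ and $v=\tau_tZ$. Both have norm at least $\tau_t/B$, so
\[
1-\cos(W_t,\Wkq^*)\le\frac{B^2\|E_t\|^2}{2\tau_t^2}\le\frac{\Gamma B^2}{\sqrt2\,\tau_t}\le\frac{\Gamma B^2}{t\eta}.\qedhere
\]
\end{proof}

\section{Proofs of Corollary~\ref{cor:original} and Theorem~\ref{thm:loss}}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Let $R=NL^4\log^2t$. Since $L,t\ge2$, we have $R\ge0.48L^4\ge\max\{7,\log(4L^3)\}$, and so $K\le11R$. Also $B^2=\|Z\|^{-2}\ge1/2$. Thus $\sqrt2K\le32B^2R$ and $\eta\le100B^2\le22B^2R$. Hence $\Gamma\le54B^2R$, and Theorem~\ref{thm:main} gives \eqref{eq:original}. The last assertion follows from $\pmin\ge1/|\Dc_0|$ and $10\log^22>4$.
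\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
The condition on $t$ gives $\tau_t\ge8\sqrt2\,\Gamma B^4$, so \eqref{eq:E} yields $\sqrt2\|E_t\|\le\tau_t/(2B^2)$. By \eqref{eq:proj}, for every $(n,x)\in\Pc$,
\[
m_{n,x}=\tau_t\ip{A_{n,x}}{Z}+\ip{A_{n,x}}{E_t}\ge\frac{\tau_t}{B^2}-\sqrt2\|E_t\|\ge\frac{\tau_t}{2B^2}\ge C_1t.
\]
By \eqref{eq:p}, $1-p_o\le Le^{-C_1t}p_o$, that is, $p_o\ge1-\rho_t$. Each gap $p_o-p_y$ with $y\ne o$ therefore lies between $\max\{0,1-2\rho_t\}$ and $1$. Insert these bounds into the formula for $1/s_o$ in \eqref{eq:ps}, take logarithms and average over sentences. The two claims follow from $\log(1+u)\le u$ and $\log(1+ue^v)\le\log(1+u)+v$ for $u,v\ge0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

Let $\Vc=\{a,b\}$ be orthonormal, with $\nx(a)=b$ and $\nx(b)=a$, and let $M=\lceil2e^{\sqrt2t\eta+\Delta}\rceil$. Take $M$ copies of each of the samples $a\mapsto b$ and $ab\mapsto a$, and one copy of each of $b\mapsto a$ and $ba\mapsto b$. In every sentence the optimal token is the query, and the assumptions hold. Moreover, $1/\pmin=2M+2\le8e^{\sqrt2t\eta+\Delta}$.

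The constraint matrices are $A_1=(b-a)b^\top$, from $ab$, and $A_2=(a-b)a^\top$, from $ba$. They are orthogonal, so $\Wkq^*=Z=(A_1+A_2)/2$, which has norm one. For either of these two sentences, $c_x=2p_op_xs_x$. Since $m_x\ge0$, \eqref{eq:ps} gives
\[
e^{-m_x}/4\le p_op_x\le1/4,\qquad e^{-\Delta}/2\le s_x\le1/2.
\]
During the first $t$ steps we have $m_x\le\sqrt2\,t\eta$. The coefficient of $A_1$ in \eqref{eq:grad} is therefore at least $Me^{-\sqrt2t\eta-\Delta}\ge2$ times that of $A_2$. Hence $W_t=\beta_1A_1+\beta_2A_2$ with $\beta_1\ge2\beta_2>0$, and
\[
\cos(W_t,\Wkq^*)=\frac{\beta_1+\beta_2}{\sqrt{2(\beta_1^2+\beta_2^2)}}\le\frac3{\sqrt{10}}<0.95,
\]
as claimed. \qed

\end{document}
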